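# Policy Iteration under External Influence: Cycles, Lower Bounds, and the Cost of the Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy iteration in Markov decision processes whose dynamics are perturbed by a stream of external events. Ayyagari, Eega and Dukkipati proposed an algorithm that keeps a finite window of events and samples the older ones from their posterior. Let $H$ be the effective horizon and $\tau$ the total influence of the forgotten events. The best window policy is known to lose at most $2H^2\tau$. We determine the worst-case long-run loss of the algorithm up to universal constants and the trivial cap $H$. It is $H^4\tau$ from the worst history. From a stationary history it is $H^{7/2}\sqrt{\min\{S,H\}}\,\tau$, where $S$ is the number of states. The lower bounds hold for every initial policy and every iterate after the first $H/2$, and they show that the existing policy improvement guarantee is sharp. Setting the forgotten events to zero reduces the loss to $H^3\tau$, and no other way of filling them in has a better worst case. We also show that the truncation error of least-squares temporal difference learning has sharp order $H^2\tau$.

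## 1 Introduction

External events can affect an environment long after they occur. An agent that cannot store them all usually keeps a window of the most recent ones. To evaluate a policy, it must then make an assumption about the events it has discarded. The natural choice is to average over their posterior given the window, which gives the best estimate of the value in mean square.

Consider, however, a trader who holds a claim whose payoff depends on old news. With perfect recall, she cannot predict whether her estimate of the payoff will rise or fall tomorrow. With a sliding window she can, because she knows which item she is about to forget. Her estimates are correct on each day but inconsistent across days. A planning method that compares them may conclude that it is always worth paying to postpone the claim by one more day.

Ayyagari, Eega and Dukkipati (2023), henceforth AED, analyze a policy iteration algorithm of this kind. Write $H=1/(1-\gamma)$, and let $\tau$ be the summed influence of the events outside the window. AED prove that some window policy loses at most $2H^2\tau$ (their Theorem 2). They also prove that an iteration lowers the value by at most $4H^3\tau$, and can do so only where the Bellman error is below $4(2-\gamma)H^3\tau$ (their Lemma 6 and Theorem 7). These results leave open whether the cube is necessary and how good the iterates eventually become.

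In this paper, we answer both questions. The long-run loss has order $\min\{H,\kappa H^3\tau\}$, where $\kappa$ is given by the following table.

| Regime | Forgotten events | Initial history | $\kappa$ |
|---|---|---|---|
| I | set to zero, or drawn i.i.d. | worst or stationary | $1$ |
| II | drawn from the posterior | stationary | $\sqrt{H\min\{S,H\}}$ |
| III | drawn from the posterior | worst | $H$ |

For example, take $\tau=H^{-3}$, and recall that values lie in $[0,H]$. On a single instance, the best window policy loses $O(1/H)$, policy iteration with zero padding eventually loses $O(1)$, and policy iteration with the exact posterior loses $\Omega(H)$.

**Contributions.**

**(1)** We prove the upper bounds in the table (Theorem 2). For zero padding, they improve the guarantees of AED by a factor of $H$.

**(2)** We prove matching lower bounds (Theorem 6). The examples have two actions and as few as nine states. From every initial policy, including the best window policy, the algorithm falls into a cycle of two poor policies.

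**(3)** We show that the order $H^3\tau$ in Lemma 6 and Theorem 7 of AED is attained at one and the same state.

**(4)** We find the exact order of the truncation term in their bound for least-squares policy evaluation (Theorem 10).

## 2 Preliminaries and Notation

The state space $\mathcal S$ and the action space $\mathcal A$ are finite, and $S=|\mathcal S|$. Rewards $r(s,a,s')$ lie in $[0,1]$ and the discount factor is $\gamma\in(0,1)$. For a policy $\pi$, we write $V^\pi$, $P^\pi$ and $\mathcal T^\pi$ for its value, transition operator and Bellman operator. The optimal value is $V^*$ and the optimal Bellman operator is $\mathcal T=\max_a\mathcal T^a$. The letter $c$ denotes positive universal constants.

If $\xi$ and $\xi'$ are orthogonal in a Hilbert space, the Cauchy–Schwarz inequality gives
$$\sqrt{1-\gamma^2}\,\|\xi\|+\gamma\|\xi'\|\le\|\xi+\xi'\|.\tag{1}$$

## 3 MDP Influenced by a Temporal Process

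Events carry marks from a finite set $\mathcal X$ that contains a null mark $0$. A history is a sequence $h=(x_0,x_1,\dots)$, where $x_i$ is the mark of age $i$. We use the assumptions of AED in the following form, with nonincreasing summable sequences $(M_i)$ and $(N_i)$.

**(A1)** Given $(s,h,a)$, the next state $s'\sim Q_h(\cdot\mid s,a)$ and the next mark $x'\sim Q^X_h$ are independent. The next history is $h'=(x',h)$.

**(A2)** $\mathsf{TV}(Q_h(\cdot\mid s,a),Q_{\tilde h}(\cdot\mid s,a))\le\sum_{i:\,x_i\ne\tilde x_i}M_i$.

**(A3)** $\mathsf{TV}(Q^X_h,Q^X_{\tilde h})\le\sum_{i:\,x_i\ne\tilde x_i}N_i$.

Values and operators refer to the MDP on augmented states $(s,h)$. Fix $T\ge0$ and split $h=(w,z)$ into the *window* $w=x_{0:T}$ and the *tail* $z=x_{T+1:\infty}$. The next window is $w'=(x',x_{0:T-1})$. A *window policy* is a map $(s,w)\mapsto a$. The *forgotten influence* is
$$\tau=\sum_{i>T}(M_i+N_i).$$
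Suppose $h$ and $\tilde h$ share a window and $\varphi$ takes values in an interval of length $\ell$. Then, for each $(s,a)$,
$$\big|\mathsf E_h\varphi(s',x')-\mathsf E_{\tilde h}\varphi(s',x')\big|\le\ell\tau.\tag{2}$$

Fix a stationary law $\mu$ of the history. One exists because the history is a Feller chain on a compact space. We write $h_t$, $W_t$ and $X_t$ for the stationary history, window and newest mark at time $t$. Losses are measured in the norms
$$\|\varphi\|_\infty=\sup_{s,h}|\varphi(s,h)|,\qquad \|\varphi\|_\mu=\mathsf E\max_s|\varphi(s,h_0)|.$$
Since actions do not affect events, $\|P^\pi\varphi\|\le\|\varphi\|$ in both norms for every policy $\pi$.

A *completion rule* assigns to each window a distribution over tails. A *product rule* draws the tail marks i.i.d. from a fixed distribution, and *zero padding* is the product rule that always draws $0$. The *posterior* is the conditional law of the tail given the window under $\mu$, defined arbitrarily on windows of probability zero. We call a window *feasible* if it has positive probability.

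### 3.1 Example

All our lower bounds use one family of processes, in which each event announces a block of symbols. Let $\gamma\ge7/8$, so that $H\ge8$. For integers $1\le n\le L\le H$, put
$$\beta=\gamma^2,\qquad \alpha=1-1/L,\qquad J=\lfloor H/4\rfloor,\qquad \Sigma=\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}\subset\mathbb R^n .$$

Let $(\eta_t)_{t\in\mathbb Z}$ be i.i.d. symmetric symbols in $\Sigma\cup\{0\}$, not identically zero, and let $B_t=(\eta_t,\dots,\eta_{t+L-1})$. Independently, let $(j_t)$ be a stationary *countdown* on $\{0,\dots,J\}$. It decreases by one while positive. From $0$ it moves to $0$ or $J$ with equal probability.

The mark at time $t$ is $X_t=(B_{t+T},j_t)$. The kernel $Q^X_h$ shifts the block of $x_0$, appends a fresh symbol and advances the countdown, so $N_i=0$ for $i>T$. The window $W_t$ reveals the symbols $\eta_t,\dots,\eta_{t+T+L-1}$, and $\eta_t$ is forgotten at the next step. The feasible windows form a closed irreducible class, and we consider only these windows.

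Let $\psi:\{-1,0,1\}^L\to[-1,1]$ be odd. For $v\in\Sigma$, let $\psi_v$ apply $\psi$ to the inner products of $v$ with the symbols of a block, or of the block in a mark. Define the moving averages
$$f_v(h)=(1-\alpha)\sum_{i\ge0}\alpha^i\psi_v(x_{T+1+i}),\qquad\text{so that}\quad f_v(h')=\alpha f_v(h)+(1-\alpha)\psi_v(x_T).\tag{3}$$
Given a completion rule $\mu_1$, let $\bar f_v(w)=\mathsf E_{z\sim\mu_1(\cdot\mid w)}f_v(w,z)$ and
$$\Delta_v(w,w')=\alpha\bar f_v(w)+(1-\alpha)\psi_v(x_T)-\bar f_v(w').$$
This is today's estimate of $f_v(h')$ minus tomorrow's. Finally, define
$$d(w)=\frac{\beta}{1-\alpha\beta}\max_{v\in\Sigma}\mathsf E[\Delta_v(w,W_1)\mid W_0=w],\tag{4}$$
and let $v(w)$ be the first maximizer in a fixed order. Since $\Delta_{-v}=-\Delta_v$, we have $d\ge0$.

**Lemma 1.** *The following hold for all $t\ge0$.*

*(I) Let $n=L=1$, let the symbols be uniform on $\Sigma$, and let $\psi(y)=y$. For every $\mu_1$, we have $d\le2$ and $\mathsf E[d(W_t)\mid j_0]=\beta$.*

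*(II) Let $L=\lfloor H\rfloor$, let the symbols be uniform on $\Sigma$, and let $\psi(y)=\sin(\nu\sum_iy_i)$ with $\nu=\sqrt{n/L}$. For the posterior, $d\le2\sqrt{nL}$ and $\mathsf E[d(W_t)\mid j_0]\ge\sqrt{nL}/20$.*

*(III) Let $n=1$ and $L=\lfloor H\rfloor$, and let each symbol be nonzero with probability $1/(2L)$. Let $\psi(y)$ be the first nonzero coordinate of $y$, with $\psi(0)=0$. For the posterior, $d\le2L$, and $d(W_t)\ge L/16$ whenever $\eta_{t+1}=-\eta_t\ne0$.*

*In (II) and (III), $\Delta_v(W_0,W_1)$ depends only on the oldest mark of $W_0$.*

The calculations are given in Appendix B.

## 4 Guarantees for Policy Iteration

The algorithm of AED takes two completion rules. They intend $\mu_1$ to be the posterior and allow $\mu_2$ to be arbitrary.

> **Algorithm 1 (Policy Iteration).** Choose a window policy $\pi_0$. For $k=0,1,\dots$:
>
> *Evaluation.* Set $\hat V_k(s,w)=\mathsf E_{z\sim\mu_1(\cdot\mid w)}V^{\pi_k}(s,(w,z))$.
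>
> *Improvement.* Let $\pi_{k+1}(s,w)$ be an action $a$ that maximizes the *score*
> $$\mathsf E_{z\sim\mu_2(\cdot\mid w)}\;\mathsf E_{s'\sim Q_{(w,z)}(\cdot\mid s,a),\;x'\sim Q^X_{(w,z)}}\big[r(s,a,s')+\gamma\hat V_k(s',w')\big].$$

Both steps are exact. The three regimes are as follows.

- **Regime I:** $\mu_1$ is a product rule, $\|\cdot\|$ is either norm, and $\kappa=1$.
- **Regime II:** $\mu_1$ is the posterior, $\|\cdot\|=\|\cdot\|_\mu$, and $\kappa=\sqrt{H\min\{S,H\}}$.
- **Regime III:** $\mu_1$ is the posterior, $\|\cdot\|=\|\cdot\|_\infty$, and $\kappa=H$.

**Theorem 2.** *Assume (A1–A3). In each regime, for all $\mu_2$, $\pi_0$ and $k$,*
$$\big\|(\mathcal TV^{\pi_k}-V^{\pi_{k+1}})^+\big\|\le13\kappa H^2\tau,\tag{5}$$
$$\|V^*-V^{\pi_k}\|\le\gamma^kH+13\kappa H^3\tau.\tag{6}$$
*The bounds of Regime III hold for every completion rule $\mu_1$.*

Reading (5) pointwise gives the following.

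**Corollary 3.** *With zero padding, $V^{\pi_{k+1}}\ge V^{\pi_k}-13H^2\tau$ everywhere. Moreover, $V^{\pi_{k+1}}\ge V^{\pi_k}$ wherever $\mathcal TV^{\pi_k}-V^{\pi_k}\ge13H^2\tau$.*

### 4.1 Analysis

Fix a window policy $\pi$, and let $\hat V$ be the result of its evaluation step. Put $U=V^\pi-\hat V$ and $e=\mathcal T^\pi\hat V-\hat V$. The Bellman equation gives
$$U=e+\gamma P^\pi U.\tag{7}$$
The error $U$ obeys the same bound for every completion rule. The rules differ in the size of the residual $e$.

**Lemma 4.** *If $h$ and $\tilde h$ share a window, then $|V^\pi(s,h)-V^\pi(s,\tilde h)|\le H^2\tau$. If they differ only at age $T+1$, the bound is $H\tau$.*

*Proof.* Let $\omega$ be the supremum of the difference over histories that share a window. Expand both values by the Bellman equation. The actions agree, and by (2) changing one kernel into the other costs at most $H\tau$. Hence $\omega\le H\tau+\gamma\omega$.

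For $i>T$, let $\omega_i\le H$ be the supremum over histories that differ only at age $i$. The same argument gives $\omega_i\le H(M_i+N_i)+\gamma\omega_{i+1}$. Iterating yields $\omega_{T+1}\le H\tau$. $\blacksquare$

The first bound is essentially Lemma 4 of AED. It implies $\|U\|_\infty\le H^2\tau$.

**Lemma 5.** *For every $\mu_1$, $\|e\|_\infty\le2H^2\tau$. In each regime, $\|e\|\le10\kappa H\tau$.*

*Proof.* The first claim follows from (7) and covers Regime III. In Regime I, fix $h$ with window $w$ and write
$$\hat V(s,w)=\mathsf E_z\,\mathsf E_{(w,z)}\big[r+\gamma V^\pi(s',(w',x_T,z))\big].$$
Replacing the kernel at $(w,z)$ by the kernel at $h$ costs at most $H\tau$. By Lemma 4, replacing $x_T$ inside $V^\pi$ by a fresh draw from the product rule costs at most $H\tau$. The result is $\mathcal T^\pi\hat V(s,h)$, so $\|e\|_\infty\le2H\tau$. Regime II is proved in Appendix C. $\blacksquare$

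**Proof of Theorem 2.** Take $\pi=\pi_k$ and write $\pi'=\pi_{k+1}$. By (2), the score of $a$ is within $H\tau$ of $\mathcal T^a\hat V(s,h)$. Therefore
$$\mathcal T^{\pi'}\hat V-\hat V\ \ge\ \mathcal T\hat V-\hat V-2H\tau\ \ge\ -|e|-2H\tau .$$
In the expansion $V^{\pi'}-\hat V=\sum_{t\ge0}(\gamma P^{\pi'})^t(\mathcal T^{\pi'}\hat V-\hat V)$, use the first lower bound for $t=0$ and the second for $t\ge1$. Since $\mathcal T\hat V\ge\mathcal TV^\pi-H^2\tau$, we obtain
$$V^{\pi'}\ge\mathcal TV^\pi-3H^2\tau-\sum_{t\ge1}(\gamma P^{\pi'})^t|e|.$$
Lemma 5 now gives (5). For an optimal policy $\pi^*$,
$$0\le V^*-V^{\pi'}\le\gamma P^{\pi^*}(V^*-V^\pi)+(\mathcal TV^\pi-V^{\pi'})^+.$$
Taking norms and iterating gives (6). $\blacksquare$

## 5 Lower Bounds for Policy Iteration

**Theorem 6.** *Let $\gamma\in[7/8,1)$, $T\ge0$, $\tau>0$ and $S\ge9$. For each regime there is an event process with the following property. For every $\mu_2$, there is an MDP satisfying (A1–A3), with two actions, at most $S$ states and forgotten influence at most $\tau$, on which*
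$$\|V^*-V^{\pi_k}\|\ge c\min\{H,\kappa H^3\tau\}\tag{8}$$
*for every initial policy, every way of breaking ties, and every $k\ge H/2$.*

*There is also an augmented state $\bar s$ such that, for every second $k\ge H/2$,*
$$V^{\pi_k}(\bar s)-V^{\pi_{k+1}}(\bar s)=\mathcal TV^{\pi_k}(\bar s)-V^{\pi_k}(\bar s)\ge c\min\{1,\kappa H^2\tau\}.\tag{9}$$
*In Regime I, such an MDP exists for every completion rule $\mu_1$, whether or not it is a product rule.*

Theorems 2 and 6 establish the rates stated in the introduction. In the supremum norm, zero padding has the best possible worst case among completion rules and the posterior has the worst. For $\tau\le H^{-3}$, Regime III of (9) gives a state where the Bellman error and the drop in value both have order $H^3\tau$. Lemma 6 and Theorem 7 of AED are therefore sharp up to constants.

### 5.1 Construction

Use the process of Lemma 1 with the same number as the regime. In Regime II take $n=\min\{\lfloor(S-7)/2\rfloor,L\}$.

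We first build an auxiliary MDP with discount factor $\beta$. Its transitions depend on the history only through the window, while its rewards $R(s,a,h)$ are real and may depend on the tail. Scores are defined as in Algorithm 1, with $R$ and $\beta$ in place of $r$ and $\gamma$. At the end we convert it into an MDP of the required form.

Decisions are made at three states. The state $C$ is a clock whose action flips at every iteration. At $Y$, the agent either takes a claim or pays to postpone it. The state $A$ is a stopping problem that turns the oscillation at $Y$ into a loss $H$ times larger.

For a function $\varphi$ of the window, let $K\varphi(w)=\beta\,\mathsf E[\varphi(W_1)\mid W_0=w]$. Choose a feasible window $w^*$ such that
$$p^*=\mathsf E\big[\mu_1(x_{T+1}=x^*_T\mid W_1)\mid W_0=w^*\big]\le1/2.$$
Such a window exists. Two windows that differ only in their oldest symbol induce the same law of $W_1$, so their two probabilities sum to at most one.

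Let $q(w)=\mathsf E[\beta^{t^*}\mid W_0=w]>0$, where $t^*\ge0$ is the first time the window equals $w^*$. Put $q^*=Kq(w^*)\in(0,1)$ and $\theta=\beta(1-p^*)/L\in(0,1)$. Define positive functions $u$ and $g$ by
$$u=\gamma K(d+u)+(1-\gamma)\theta q^*Kq,\qquad g=\tfrac12Ku.\tag{10}$$

The auxiliary MDP has the following $2n+5$ states. Here $j$ is the current countdown, and $m_v=\hat V(Z_v,\cdot)$, which does not depend on the policy.

| State | Window | Action | Reward | Next state |
|---|---|---|---|---|
| $O$ | any | both | $0$ | $O$ |
| $Z_v,\ v\in\Sigma$ | any | both | $f_v(h)$ | $Z_v$ |
| $Z_0$ | any | both | $\mathbf 1\{x_{T+1}=x_T^*\}/L$ | $O$ |
| $C$ | $w\ne w^*$ | both | $0$ | $C$ |
| $C$ | $w=w^*$ | 0 | $-\beta p^*/L$ | $Z_0$ |
| $C$ | $w=w^*$ | 1 | $-\theta q^*(1-q^*)$ | $C$ |
| $Y$ | any | 0 | $-(Km_v)(w)$ with $v=v(w)$ | $Z_{v(w)}$ |
| $Y$ | any | 1 | $-\gamma Kd(w)$ | $Y$ with probability $\gamma$, otherwise $C$ |
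| $A$ | $j=0$ | both | $0$ | $O$ |
| $A$ | $j\ge2$ even | 0 | $0$ | $O$ |
| $A$ | $j\ge2$ even | 1 | $g(w)$ | $A$ |
| $A$ | $j$ odd | 0 | $0$ | $A$ |
| $A$ | $j$ odd | 1 | $-\gamma Kd(w)$ | $Y$ with probability $\gamma$, otherwise $C$ |

On infeasible windows, every state moves to $O$ with reward zero. The rewards at $C$, $Y$ and $A$ do not depend on the tail, so $\mu_2$ affects no decision.

### 5.2 Analysis

Run the algorithm on the auxiliary MDP from any window policy, and let $\sigma_k=\pi_k(C,w^*)$.

**Lemma 7.** *The value $V^{\pi_k}(C,h)$ equals $\theta q(w)$ if $\sigma_k=0$, and $-\theta q^*q(w)$ if $\sigma_k=1$. Moreover, $\sigma_{k+1}=1-\sigma_k$.*

*Proof.* If $\sigma_k=0$, the value at $(C,w^*)$ is $-\beta p^*/L+\beta/L=\theta$. If $\sigma_k=1$, it solves $V=-\theta q^*(1-q^*)+q^*V$, so it is $-\theta q^*$. At other windows the agent waits for $w^*$, which multiplies the value by $q(w)$.

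By the definition of $p^*$, action 0 has score zero at $(C,w^*)$. Action 1 has score $\theta(q^*)^2>0$ if $\sigma_k=0$, and $-\theta q^*<0$ if $\sigma_k=1$. $\blacksquare$

The clock may have a tiny amplitude. It nevertheless synchronizes the decisions at $Y$ across all windows.

**Lemma 8.** *For every $k\ge2$ and every feasible $w$, $\pi_k(Y,w)=\sigma_k$. Moreover, $\hat V_k(Y,\cdot)=d$ if $\sigma_k=0$, and $V^{\pi_k}(Y,\cdot)=-u$ if $\sigma_k=1$.*

*Proof.* Fix a window policy $\pi$ and a starting state $s\ne Z_0$. The law of the path of states and windows does not depend on the initial tail. That path determines every reward earned outside the states $Z_v$, $v\in\Sigma$. By (3), a reward earned in $Z_v$ at time $t$ is $\alpha^tf_v(h)$ plus a function of the path. Hence $V^\pi(s,h)$ is a function of $(s,w)$ plus $\sum_vb_v(s,w)f_v(h)$, where
$$b_v(s,w)=\sum_{t\ge0}(\alpha\beta)^t\,\mathsf P(s_t=Z_v\mid s_0=s,W_0=w).$$
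Using (3) once more,
$$\mathsf E_{z\sim\mu_1(\cdot\mid w)}V^\pi(s,(x',w,z))=\hat V(s,w')+\sum_vb_v(s,w')\Delta_v(w,w').\tag{11}$$

At $Y$, action 0 has score zero and action 1 has score
$$\Lambda=\gamma K\big(\hat V(Y,\cdot)-d\big)+(1-\gamma)KV^\pi(C,\cdot).$$
If $\pi(Y,w)=0$, then (4) and (11) with $s=Z_{v(w)}$ give $\hat V(Y,w)=d(w)$. If $\pi(Y,w)=1$, then (11) gives
$$\hat V(Y,w)=\Lambda(w)+\gamma\beta\,\mathsf E\Big[\sum_vb_v(Y,W_1)\Delta_v(w,W_1)\,\Big|\,W_0=w\Big]\le\Lambda(w)+d(w).$$
To justify the inequality, note that $b_v\ge0$ and $\sum_vb_v(Y,\cdot)\le\alpha\beta/(1-\alpha\beta)$. In Regime I this sum is zero. In the other regimes $\Delta_v(w,W_1)$ does not depend on $W_1$, so (4) applies. In all cases,
$$\hat V(Y,\cdot)-d\le\Lambda^+.$$

Now take $\pi=\pi_k$. If $\sigma_k=1$, then $V^\pi(C,\cdot)<0$, so $\Lambda<\gamma\beta\max_w\Lambda^+(w)$ everywhere. This forces $\Lambda<0$, and thus $\pi_{k+1}(Y,\cdot)\equiv0$. If $\sigma_k=0$ and $\pi_k(Y,\cdot)\equiv0$, then $\Lambda=(1-\gamma)\theta Kq>0$, and thus $\pi_{k+1}(Y,\cdot)\equiv1$.

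One of $\sigma_0,\sigma_1$ equals 1, so the first claim follows from Lemma 7. The case $\sigma_k=0$ was evaluated above. When $\sigma_k=1$, equation (10) is the Bellman equation for $-V^{\pi_k}(Y,\cdot)$. $\blacksquare$

The oscillation then spreads through the stopping problem, starting from its deadline.

**Lemma 9.** *For $1\le j\le J$ and $k\ge j+2$, we have $\pi_k(A,w)=\sigma_k$ on all feasible windows with countdown $j$. For $k\ge J+2$,*
$$V^{\pi_k}(A,h)=\begin{cases}0&\text{if }\sigma_k=0\text{ or }j=0,\\ -u(w)&\text{if }\sigma_k=1\text{ and }j\text{ is odd},\\ -g(w)&\text{if }\sigma_k=1\text{ and }j\ge2\text{ is even}.\end{cases}\tag{12}$$

*Proof.* For $k\ge2$, the table and (10) give (12) at countdown $j$ as soon as $\pi_k(A,\cdot)=\sigma_k$ at countdowns $1,\dots,j$. We prove the first claim by induction on $j$. Let $k\ge j+1$, so that (12) holds at countdown $j-1$.

Suppose $\sigma_k=0$. Action 0 has score zero. Action 1 has score $g>0$ for even $j$, and $(1-\gamma)\theta Kq>0$ for odd $j$.

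Suppose $\sigma_k=1$. For even $j$, action 0 has score zero and action 1 has score $g-Ku=-g<0$. For odd $j$, action 1 has score $-u$, and action 0 has score at least $-Kg=-\frac12K^2u$. By (10), $u\ge\gamma^2K^2u>\frac12K^2u$.

In every case the unique greedy action is $1-\sigma_k=\sigma_{k+1}$. $\blacksquare$

**Proof of Theorem 6.** Let $k\ge H/2$, so that $k\ge J+2$. By (12), $V^{\pi_k}(A,\cdot)\le0$. On the other hand, an agent can stay in $A$ until the countdown expires and collect $g$ at each positive even countdown. Together with (10), this gives
$$V^*(A,h)\ge\sum_{l=1}^{\lfloor j/2\rfloor}K^{j-2l}g(w),\qquad g\ge\frac12\sum_{i=1}^J\gamma^iK^{i+1}d .$$

Let $\mathcal W$ be a set of feasible windows with a common countdown $j$, and suppose $\mathsf E[d(W_t)\mid W_0\in\mathcal W]\ge d_0$ for $0\le t<2J$. After substituting the second inequality into the first, each term has discount at least $\gamma^{5J}\ge4^{-5/4}>1/6$. Hence
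$$\mathsf E[V^*(A,h_0)\mid W_0\in\mathcal W]\ge\frac{\lfloor j/2\rfloor Jd_0}{12},\qquad \mathsf E[g(W_0)\mid W_0\in\mathcal W]\ge\frac{Jd_0}{12}.\tag{13}$$

In Regimes I and II, let $\mathcal W$ contain all feasible windows with countdown $j$. Lemma 1 allows $d_0=c\kappa$. We then average over $j$, using
$$\mathsf E\lfloor j_0/2\rfloor=\frac{\lfloor J^2/4\rfloor}{J+2}\ge\frac J8.$$
In Regime III, let $\mathcal W$ be a single window with symbols $+1,-1,+1,\dots$ and countdown $2\lfloor J/2\rfloor$. Since $2J\le L-1$, Lemma 1 allows $d_0=L/16$. In all regimes, the auxiliary MDP therefore satisfies
$$\|V^*-V^{\pi_k}\|\ge c\kappa H^2.$$

By (13), some feasible window with a positive even countdown has $g(w)\ge c\kappa H$. Let $\bar s=(A,h)$ have this window. If $\sigma_k=0$, then (12) gives
$$V^{\pi_k}(\bar s)=0,\qquad \mathcal TV^{\pi_k}(\bar s)=g(w),\qquad V^{\pi_{k+1}}(\bar s)=-g(w).$$

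It remains to move the influence of events from the rewards into the transitions. Lemma 1 gives $d\le2\kappa$, so (10) gives $u\le2\kappa H+1$. Also $|m_v|\le H$. Thus $|R|\le2\kappa H$. Put
$$\delta=\min\Big\{\frac{H\tau}{2},\ \frac1{4\kappa H}\Big\}.$$
Add two absorbing states $\top$ and $\bot$, and use the reward $r=\mathbf 1\{s=\top\}$ and the discount factor $\gamma$. From any other state, the process

- follows the auxiliary transition with probability $\gamma$,
- moves to $\top$ with probability $(1-\gamma)(\frac12+\delta R)$,
- moves to $\bot$ with probability $(1-\gamma)(\frac12-\delta R)$.

This MDP has $2n+7\le S$ states. It satisfies (A1–A3) with $M_i=N_i=1$ for $i\le T$, and with
$$M_{T+1+i}=2\delta(1-\gamma)(1-\alpha)\alpha^i,\qquad N_{T+1+i}=0\qquad(i\ge0).$$
Its forgotten influence is $2\delta/H\le\tau$.

Since $V(\top)=H$ and $V(\bot)=0$, its Bellman equation at the auxiliary states is $V=\gamma(\frac12+\delta R)+\beta\,\mathsf EV'$, where the expectation is over the auxiliary transition. All values, estimates and scores are therefore images of the auxiliary ones under the increasing map
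$$y\mapsto\frac{\gamma}{2(1-\beta)}+\gamma\delta y.$$
The algorithm produces the same policies, and differences of values are multiplied by $\gamma\delta$. This proves (8) and (9). $\blacksquare$

## 6 Least-Squares Policy Evaluation

Fix a window policy $\pi$, write $V=V^\pi$, and let $\rho$ be a stationary law of the augmented chain. Let $\mathcal F$ be a linear space of functions of $(s,w)$. Denote by $\Pi$ and $\Pi^{\rm trunc}$ the orthogonal projections in $L^2(\rho)$ onto $\mathcal F$ and onto all functions of $(s,w)$. The population solution of least-squares temporal difference learning is the fixed point $V_{\rm TD}=\Pi\mathcal T^\pi V_{\rm TD}$.

Theorem 10 of AED contains a truncation term that persists as the sample size grows. As printed, its order is $H^{3/2}\tau$. Its proof leads to $H^{5/2}\tau$, so the printed factor $3/(1-\gamma^2)$ appears to stand for $3/(1-\gamma)^2$. The correct order lies between the two.

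**Theorem 10.** *Under (A1–A3),*
$$\|V_{\rm TD}-V\|_\rho\le4H^2\tau+\frac{\|\Pi^{\rm trunc}V-\Pi V\|_\rho}{\sqrt{1-\gamma^2}}.$$
*Conversely, let $\gamma\ge7/8$, $T\ge0$ and $\tau>0$. There is a two-state example with forgotten influence at most $\tau$ in which every function of $(s,w)$ is at distance at least $c\min\{H,H^2\tau\}$ from $V$.*

Thus the usual amplification by $(1-\gamma^2)^{-1/2}$ does not apply to the error caused by forgetting.

**Proof of Theorem 10.** All norms are $L^2$ norms. For a function $\varphi$, let $G\varphi\in\mathcal F$ be the unique function for which $(I-\gamma P^\pi)(G\varphi-\varphi)$ is orthogonal to $\mathcal F$. Then $G$ is linear and $V_{\rm TD}=GV$. Put $\hat V=\Pi^{\rm trunc}V$, with values in $[0,H]$, and define $U$ and $e$ as in (7). We have
$$V_{\rm TD}-V=(G\hat V-\hat V)+GU-U.$$
The identity $G\hat V-\Pi\hat V=\gamma\Pi P^\pi(G\hat V-\hat V)$ and the Pythagorean theorem give $\|G\hat V-\hat V\|\le\|\hat V-\Pi V\|/\sqrt{1-\gamma^2}$. Lemma 4 gives $\|U\|\le H^2\tau$. It remains to bound $\zeta=GU$.

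Let subscripts denote time along the stationary chain. Put $o_t=(s_t,W_t)$ and $\bar U=\mathsf E[U_1\mid o_0,o_1]$. By (7),
$$U_0=e_0+\gamma\mathsf E[\bar U\mid s_0,h_0]+\gamma\mathsf E[U_1-\bar U\mid s_0,h_0].$$
By (2), the first two terms are within $H\tau$ and $2H\tau$ of functions of $o_0$. Since $U_0$ is orthogonal to all such functions, $\|U\|\le3H\tau+\gamma\|U_1-\bar U\|$. Applying (1) to $\bar U$ and $U_1-\bar U$ yields $\|\bar U\|\le3H^{3/2}\tau$.

Test the definition of $\zeta$ against $\zeta$ itself. Since $\mathsf E\zeta_0U_0=\mathsf E\zeta_1U_1=0$,
$$(1-\gamma)\|\zeta\|^2+\frac\gamma2\|\zeta_1-\zeta_0\|^2=-\gamma\,\mathsf E\zeta_0U_1=\gamma\,\mathsf E(\zeta_1-\zeta_0)\bar U\le\frac\gamma2\|\zeta_1-\zeta_0\|^2+\frac\gamma2\|\bar U\|^2 .$$
Hence $\|\zeta\|\le3H^2\tau$, which proves the upper bound.

For the converse, use process (II) of Lemma 1 with $n=1$, and write $f=f_{\mathbf e_1}$. Let $\delta=\min\{H\tau/2,1/4\}$. The state $s\in\{0,1\}$ pays reward $s$. It is kept with probability $\gamma$, and is otherwise redrawn as a Bernoulli variable with mean $\frac12+\delta f(h)$. The forgotten influence is $2\delta/H\le\tau$.

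By (3) and the Bellman equation, $V$ equals $bf$ plus a function of $(s,w)$, where
$$b=\frac{\gamma\delta}{(1+\gamma)(1-\alpha\gamma)}\ge\frac{\delta L}5 .$$
The symbols $\eta_{-l}$, $l\ge1$, are orthonormal and orthogonal to all functions of $W_0$. By (15) in Appendix B,
$$\mathsf E f(h_0)\eta_{-l}\ge\alpha^{l-1}(1-\alpha^L)\frac{2\nu}5\ge\frac{\alpha^{l-1}}{5\sqrt L}.$$
Bessel's inequality shows that $f(h_0)$ has squared distance at least $1/50$ from every function of $W_0$. Given $h_0$, each state has probability at least $1/4$. Every function of $(s,w)$ therefore has squared distance at least $b^2/100$ from $V$. $\blacksquare$

## 7 Remarks on Evaluation by Action Values

The improvement step of Algorithm 1 uses $\hat V_k(s',w')$, and so discards $x_T$ while it is still visible. One might try to repair the algorithm by maximizing the posterior mean of the exact action value,
$$\mathsf E\big[\mathcal T^aV^{\pi_k}(s,h_0)\mid W_0=w\big].$$
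The lower bounds of Regimes II and III also hold for this variant, for $S\ge11$.

To see this, build the example for the window $x_{0:T+1}$ and show the agent only $x_{0:T}$. Any function of the form $K\varphi$ depends only on $x_{0:T}$. The decision states therefore use $x_{T+1}$ only through two labels: the direction $v(w)$ at $Y$, and the indicator of $x_{T+1}=x^*_{T+1}$ at $C$. Both labels can be computed one step earlier and stored in the state. This gives $4n+7$ states.

The next long window consists of the new mark and the current short window. By the tower property, the new scores equal the scores of Algorithm 1 with the long window. Every run of the variant thus induces a run of Algorithm 1 with the same values at $A$. Finally, taking $M_{T+1}=M_{T+2}$ at most doubles the forgotten influence, so only the constants change.

## 8 Related Work

The model, Algorithm 1 and the first guarantees are due to AED. Approximate policy iteration with evaluation error $\epsilon$ has long-run loss at most $2\gamma H^2\epsilon$. Bertsekas and Tsitsiklis (1996, Example 6.4) attain this bound with errors chosen anew at each iteration; see also Scherrer and Lesner (2012).

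The closest lower bounds are those of Russo (2020). He realizes the quadratic amplification through state aggregation, from a chosen initial policy. Our countdown plays the role of the chain of states in these examples. They take the evaluation error as a free parameter, however, and so do not determine the loss as a function of $\tau$. The generic bound with $\epsilon=H^2\tau$ is of order $H^4\tau$, and our results show when forgetting can attain it. Our cycle also attracts every initial policy. The failure of greedy methods to have fixed points under partial observation was studied by Perkins and Pendrith (2002).

Van Roy (2006) shows that invariant weights improve the fixed points of aggregated value iteration. There the weights are applied to one-step backups, whereas Algorithm 1 applies them to complete returns. Finite-window approximations are analyzed by Kara and Yüksel (2022), Jordan and Kamgarpour (2026), Kara (2026), and Leon and Kara (2026). Gözel (2026) gives a closed-form example in which learning under partial observation loses more than the policy class requires.

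Several of our tools are borrowed. Propagating Bellman residuals follows Munos (2003). The factor $\sqrt H$ in Regime II is related to the maximal variation of a bounded martingale (Mertens and Zamir, 1977). The norm in Appendix C is a conditional form of the 2-summing norm of Pietsch (1967). In Section 6, the Pythagorean argument follows Tsitsiklis and Van Roy (1999), and the splitting of the quadratic form appears in Ollivier (2018) and Liu and Olshevsky (2021).

## 9 Outlook

For policy iteration under external influence, the consistency of successive value estimates can matter more than their accuracy. Zero padding changes one imputed event per step. The posterior can revise its view of about $H$ relevant events at once, and greedy improvement amplifies these revisions.

Our rates are sharp in $H$, $\tau$ and $S$ over the finite models allowed by (A1–A3). The examples let recent events have a large influence, and those for the posterior use a mark space that is exponentially large in $H$. We do not know the sharp rates for binary marks or for stable Hawkes processes. We have also not addressed the sampling terms in the least-squares bounds of AED.

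## Appendix A. List of Notation

| Notation | Description |
|---|---|
| $H$, $\tau$, $S$ | effective horizon, forgotten influence, number of states |
| $h=(w,z)$ | history, window and tail |
| $\mu$; $\mu_1,\mu_2$ | stationary law of the history; completion rules |
| $\hat V$, $U$, $e$ | value estimate, its error, its Bellman residual |
| $\eta_t$, $B_t$, $j_t$ | symbol, block and countdown |
| $d$ | predictable revision of an estimate, defined in (4) |
| $\beta$, $K$ | auxiliary discount factor and discounted window operator |

## Appendix B. Proof of Lemma 1

**(I)** Here $\alpha=0$ and $d(W_t)=\beta|\eta_t-y|$, where $y=\mathsf E[\bar f_{\mathbf e_1}(W_{t+1})\mid W_t]$. The quantity $y$ lies in $[-1,1]$ and does not depend on $\eta_t$. Thus $d\le2$, and averaging over $\eta_t$ alone gives $\beta$.

For the remaining cases, note that $f_v(h_1)=(1-\alpha)\sum_{i\ge0}\alpha^i\psi_v(B_{-i})$. Under the posterior, independence of the symbols gives
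$$\Delta_v(W_0,W_1)=(1-\alpha)\sum_{i=0}^{L-1}\alpha^i\Big(\mathsf E[\psi_v(B_{-i})\mid\eta_{0:L-1}]-\mathsf E[\psi_v(B_{-i})\mid\eta_{1:L-1}]\Big).\tag{14}$$
This depends only on $B_0$, the block in the oldest mark of $W_0$. In particular, $d$ is independent of the countdown. The weights in (14) sum to $1-\alpha^L\in[\frac12,1]$. Since $1/L\le1-\alpha\beta\le3/L$ and $\beta>3/4$, the prefactor in (4) lies in $[L/4,L]$.

**(II)** Changing $\eta_0$ changes $\psi_v(B_{-i})$ by at most $2\nu$. Hence $d\le2\nu L=2\sqrt{nL}$. For the lower bound, let
$$\chi=\mathsf E\cos(\nu\langle v,\eta_0\rangle)\ge1-\frac{\nu^2}{2n}=1-\frac1{2L}.$$
If a block $B$ contains the symbol $\eta_t$, then symmetry and independence give
$$\mathsf E[\psi_v(B)\mid\eta_t=v]=\chi^{L-1}\sin\nu\ge2\nu/5,\tag{15}$$
where we used $\nu\le1$.

Take $v=\eta_0$ in (14). The first conditional expectation has mean at least $2\nu/5$. The second has mean zero, because it is odd in $v$ and $\eta_0$ is symmetric and independent of $\eta_{1:L-1}$. Therefore $\mathsf E\max_v\Delta_v\ge\nu/5$, and $\mathsf Ed\ge\nu L/20$.

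**(III)** The bound $d\le2L$ follows from $|\psi|\le1$. Let $p=1/(2L)$, suppose $\eta_1=-\eta_0\ne0$, and take $v=\eta_0$. By symmetry, outcomes in which one of the unobserved earlier symbols is nonzero contribute nothing to either conditional expectation in (14). The first therefore equals $(1-p)^i\ge1/2$. The second equals $-(1-p)^{i+1}$ for $i\le L-2$, and zero for $i=L-1$. Hence $\Delta_v\ge1/4$ and $d\ge L/16$. $\blacksquare$

## Appendix C. Proof of Lemma 5 in Regime II

We already know that $\|e\|_\mu\le2H^2\tau$, so it suffices to prove $\|e\|_\mu\le10\sqrt{SH}\,H\tau$. Under the posterior, $\mathsf E[U(s,h_0)\mid W_0]=0$ for every $s$. Also $|U|\le H$.

We need a norm that controls the maximum over states and still allows orthogonal decompositions. A *representation* of a bounded function $\varphi$ is an almost sure identity
$$\varphi(s,h_0)=\langle y(s,W_0),\xi(h_0)\rangle\qquad\text{for all }s,$$
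in some finite-dimensional Euclidean space, with $|y|\le1$. Let $\mathcal N(\varphi)$ be the infimum of $\|\xi\|_2=(\mathsf E|\xi(h_0)|^2)^{1/2}$ over all representations. Using one coordinate per state gives
$$\mathcal N(\varphi)^2\le\sum_s\mathsf E\varphi(s,h_0)^2.\tag{16}$$

The functional $\mathcal N$ is subadditive. Given representations $(y_1,\xi_1)$ and $(y_2,\xi_2)$ of nonzero functions, put $\lambda=\|\xi_1\|_2/(\|\xi_1\|_2+\|\xi_2\|_2)$. The vectors
$$\big(\sqrt\lambda\,y_1,\ \sqrt{1-\lambda}\,y_2\big),\qquad\big(\xi_1/\sqrt\lambda,\ \xi_2/\sqrt{1-\lambda}\big)$$
represent the sum, with norm $\|\xi_1\|_2+\|\xi_2\|_2$.

Fix a representation $(y,\xi)$ of $U$ with $\|\xi\|_2<\infty$. Define
$$\bar\xi=\mathsf E[\xi(h_1)\mid X_1,W_0],\qquad\xi^\perp=\xi(h_1)-\bar\xi .$$
By stationarity, $U(s,h_1)=\bar U(s)+U^\perp(s)$, where
$$\bar U(s)=\langle y(s,W_1),\bar\xi\rangle,\qquad U^\perp(s)=\langle y(s,W_1),\xi^\perp\rangle.$$
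Since $(X_1,W_0)$ determines $W_1$, we have $\bar U(s)=\mathsf E[U(s,h_1)\mid X_1,W_0]$. We take versions with $|\bar U|\le H$ and $|U^\perp|\le2H$. Let $\bar Q(s'\mid s,w)$ and $\bar Q^X(x\mid w)$ be the kernels at the history $(w,0,0,\dots)$ under the action $\pi(s,w)$.

**Step 1: the residual is controlled by $\bar\xi$.** By (A1) and (2), $P^\pi U(s,h_0)$ is within $2H\tau$ of
$$\sum_{s'}\bar Q(s'\mid s,W_0)\,\mathsf E[U(s',h_1)\mid h_0].$$
Conditioning on $W_0$ and using $|\bar U(s')|\le|\bar\xi|$ gives
$$\big|\mathsf E[P^\pi U(s,h_0)\mid W_0]\big|\le\mathsf E\big[|\bar\xi|\mid W_0\big]+2H\tau .$$
By (7), $\mathsf E[e\mid W_0]=-\gamma\mathsf E[P^\pi U\mid W_0]$. By (2), $e$ is within $H\tau$ of $\mathsf E[e\mid W_0]$. Hence
$$\|e\|_\mu\le\|\bar\xi\|_2+3H\tau.\tag{17}$$

**Step 2: a new representation of $U$.** Equation (7) reads
$$U(s,h_0)=e(s,h_0)+\gamma\sum_{s',x}Q_{h_0}(s'\mid s,\pi(s,W_0))\,Q^X_{h_0}(x)\big[\bar U(s')+U^\perp(s')\big]_{X_1=x}.$$
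By (2), the term $e$ and the sum involving $\bar U$ are together within $3H\tau$ of a function of $(s,W_0)$.

In the sum involving $U^\perp$, replace $Q_{h_0}$ by $\bar Q$, and replace $Q^X_{h_0}(x)$ by the geometric mean $\sqrt{\bar Q^X(x\mid W_0)Q^X_{h_0}(x)}$. A geometric mean lies between its arguments, so (A2) and (A3) bound the total change by $4H\tau$. The modified sum equals $\langle y'(s,W_0),\xi'(h_0)\rangle$, where
$$y'(s,w)=\Big(\sqrt{\bar Q^X(x\mid w)}\sum_{s'}\bar Q(s'\mid s,w)\,y\big(s',(x,x_{0:T-1})\big)\Big)_{x\in\mathcal X},$$
$$\xi'(h_0)=\Big(\sqrt{Q^X_{h_0}(x)}\;\xi^\perp\big|_{X_1=x}\Big)_{x\in\mathcal X}.$$
By convexity $|y'|\le1$, and by construction $\|\xi'\|_2=\|\xi^\perp\|_2$.

We have written $U$ as the sum of a function of $(s,W_0)$, the term $\gamma\langle y',\xi'\rangle$, and a remainder bounded by $7H\tau$. Subtract conditional expectations given $W_0$. This leaves $U$ unchanged, removes the first term, and does not increase the $L^2$ norm of $\xi'$ or of the remainder. Subadditivity and (16) give
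$$\mathcal N(U)\le\gamma\|\xi^\perp\|_2+7\sqrt S\,H\tau.\tag{18}$$

**Step 3: conclusion.** Apply (1) to $\bar\xi$ and $\xi^\perp$, and then use (18):
$$\sqrt{1-\gamma^2}\,\|\bar\xi\|_2\le\|\xi\|_2-\gamma\|\xi^\perp\|_2\le\|\xi\|_2-\mathcal N(U)+7\sqrt S\,H\tau .$$
Substitute this in (17), and choose representations with $\|\xi\|_2$ tending to $\mathcal N(U)$. We obtain
$$\|e\|_\mu\le7\sqrt{SH}\,H\tau+3H\tau\le10\sqrt{SH}\,H\tau.\qquad\blacksquare$$
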